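# Newton's Method Reaches the Statistical Radius Quickly but Can Need Polynomially Many Steps to Stay There

Claude

*Autonomous unpublished manuscript*

## Abstract

In singular statistical models, an unstable algorithm can reach the optimal accuracy in exponentially fewer steps than a stable one. A basic example is an over-specified univariate Gaussian mixture, for which Newton's method enters the statistical radius after logarithmically many steps and never leaves it. We ask how long the method needs in order to stay within this radius in $d$ dimensions. Given $n$ samples, it still reaches the radius $(d/n)^{1/4}$ in order $\log(n/d)$ steps. For a constant fraction of initial radii, however, it is then thrown out to distance at least $d^{-o(1)}\min\{1,d^{3/4}n^{-1/4}\}$. In a range of sample sizes that includes $n=d\log^A d$ for every fixed $A>0$, it makes $(n/d)^c$ round trips between the statistical radius and distance $d^{1/50}$. Thus the exponential speed-up holds for the best iterate but fails for the last one. The proof rests on an exact formula for the law of a Gaussian data matrix conditioned on a Newton trajectory.

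## 1 Introduction

The accuracy of an iterative estimator depends on how fast the algorithm converges and on how it responds to sampling noise. Ho et al. (2020) showed that these two properties can offset each other when the Fisher information is degenerate. In their examples, Newton's method becomes more sensitive to noise as it approaches the true parameter. It nevertheless attains the accuracy of the EM algorithm or of gradient descent, and it does so in logarithmically rather than polynomially many steps.

### 1.1 Reaching versus staying

Their general theorem on unstable operators bounds the error of the best iterate. To control all later iterates, they introduce a non-escape condition, Assumption (D), and verify it in univariate models by a monotonicity argument. For the multivariate Gaussian mixture, their Section 4.2 reports simulations in dimensions two and eight that are consistent with a logarithmic iteration count.

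This suggests studying the *settling time*
$$
T(\rho):=\min\{t:\ \|\theta^k-\theta^\star\|\le\rho\ \text{ for all }k\ge t\}.
$$
After this time, a user can stop at any iteration and be sure of accuracy $\rho$. Is the settling time of Newton's method logarithmic in every dimension?

### 1.2 Past work focuses on the first visit

For EM in the over-specified mixture, Dwivedi et al. (2020) bound the settling time by order $\sqrt{n/d}$, at radius $(d/n)^{1/4-a}$ for any fixed $a>0$. Logarithmic iteration counts in multivariate singular models are known for normalized gradient descent (Ren et al., 2022), exponentially increasing step sizes (Ho et al., 2022), and BFGS (Jin et al., 2022). These results concern arrival at a statistical radius. They compare the sample iteration with its population version, and this comparison becomes uninformative once the sample Hessian is indefinite.

Newton's method is locally attracted to nondegenerate saddle points (see, e.g., Pascanu et al., 2014). One might therefore expect it to converge quickly to a nearby saddle point, which would be harmless for estimation. We show that it behaves differently in high dimensions.

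### 1.3 Our contributions

Theorem 1 shows that the non-escape condition fails in high dimensions at all polynomial sample sizes. Theorem 2, our main result, gives a polynomial lower bound on the settling time. To our knowledge, it is the first such bound for Newton's method in this model. Proposition 3 supplies a tool for following Newton's method through many indefinite random Hessians, all built from the same data.

| Algorithm | Regime | First visit | Settling time |
|---|---|---|---|
| EM (Dwivedi et al., 2020) | $n\ge Cd$ | $\lesssim\sqrt{n/d}$ | $\lesssim\sqrt{n/d}$ |
| Newton (Ho et al., 2020) | $d=1$ | $\lesssim\log n$ | $\lesssim\log n$ |
| Newton (Theorem 2) | condition (3) | $\lesssim\log(n/d)$ | $\ge(n/d)^c$ |

*Table 1. Iterations needed to reach and to remain within the statistical radius. Small losses in the radius are suppressed.*

**Organization:** Section 2 describes the mechanism and the model. Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the theorems from lemmas established in Appendices B and C.

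**Notation:** The symbols $c,C$ denote positive universal constants that may change from line to line. Norms are Euclidean or operator norms. We write $P_V$ and $P_V^\perp$ for the projections onto a subspace $V$ and its orthogonal complement. Scalar functions act on vectors coordinatewise.

## 2 Motivation and problem set-up

### 2.1 A vignette on a quartic objective

We begin informally. Near the statistical radius, the rescaled negative log-likelihood resembles $\|x\|^4/4-x^\top Wx/2$, where the spectrum of $W$ fills $[-1,1]$. With $s=\|x\|^2$, its Newton map is
$$
Q(x)=2s\,(sI+2xx^\top-W)^{-1}x. \tag{1}
$$
Up to scaling, this is inverse iteration with shift $s$. Such connections between Newton's method and eigenvalue algorithms are classical (Mongeau and Torki, 2004; Tapia et al., 2018).

Once $s$ drops below one, the shift lies inside the spectrum. The next iterate is then very long and is nearly an eigenvector of $W$ with eigenvalue $\lambda=s$. Far from the origin the likelihood is no longer quartic, and the following step resets the unscaled radius to about $\sqrt{2/\pi}$. The iterates descend again along the new direction, with $s$ decreasing toward $\lambda$. Before reaching $\lambda$, they cross the edge $s=1$ and are ejected again. Each round trip raises $\lambda$ slightly, and many trips are needed to bring it close to the edge.

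### 2.2 Problem set-up

Let $X\in\mathbb R^{n\times d}$ have independent rows $X_i\sim\mathcal N(0,I_d)$. We fit the mixture $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$, so that $\theta^\star=0$. Up to a constant, the negative log-likelihood is
$$
\mathcal L_n(\theta)=\frac{\|\theta\|^2}{2}-\frac1n\sum_{i=1}^n\log\cosh\langle X_i,\theta\rangle .
$$
Its Hessian is $H(\theta)=I-X^\top D(\theta)X/n$, where $D(\theta)=\operatorname{diag}\operatorname{sech}^2(X\theta)$. Define
$$
h(u)=\tanh u-u\operatorname{sech}^2u,\qquad \varphi(\theta,y)=\tanh(X\theta)+D(\theta)X(y-\theta).
$$
The pure Newton update has the two equivalent forms
$$
H(\theta^t)\theta^{t+1}=\tfrac1nX^\top h(X\theta^t),\qquad X^\top\varphi(\theta^t,\theta^{t+1})=n\theta^{t+1}. \tag{2}
$$
An iterate left undefined by a singular Hessian is assigned infinite norm. This case does not occur on the event in Theorem 2.

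## 3 Main results

For each ratio $n/d\ge C$ we construct a set $\mathcal R\subset[c,1/3]$ of Lebesgue measure at least $c$, depending only on $n/d$. Both theorems apply to every deterministic initialization with $\|\theta^0\|\in\mathcal R$, in any direction.

### 3.1 The first ejection

**Theorem 1.** *Fix $a\in(0,1/2)$ and $A>1$. Suppose that $Cd\le n\le d^A$ and $d\ge d_0(a,A)$. There is a deterministic time $t_1\asymp\log(n/d)$ such that, with probability at least $1-1/d$,*
$$
\|\theta^{t_1}\|\le\sqrt2\,(d/n)^{1/4}\qquad\text{and}\qquad\|\theta^{t_1+1}\|\ge d^{-a}\min\{1,\ d^{3/4}n^{-1/4}\}.
$$

For $n\le d^3$, a single step therefore loses essentially all the accuracy gained. For larger $n$, it multiplies the error by at least $d^{1/2-o(1)}$.

### 3.2 Polynomially many ejections

Our second result concerns the range
$$
C\le n/d\le\exp\big((\log\log d)^{4/3}\big). \tag{3}
$$

**Theorem 2.** *Under condition (3), there are an integer $J\ge(n/d)^c$ and deterministic times $t_1<\dots<t_J$, with $t_1\asymp t_{j+1}-t_j\asymp\log(n/d)$, such that with probability at least $1-1/d$,*
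$$
\|\theta^{t_j}\|\le\sqrt2\,(d/n)^{1/4}\qquad\text{and}\qquad\|\theta^{t_j+1}\|\ge d^{1/50}\qquad\text{for all }j\le J.
$$
*In particular, $T(\rho)\ge(n/d)^c$ for every $\rho<d^{1/50}$.*

**Relation to prior work:** At the upper end of (3), the quantity $(n/d)^c$ exceeds every fixed power of $\log n$. Hence the univariate last-iterate guarantee of Ho et al. (2020) has no extension, uniform in the dimension, with a polylogarithmic iteration count. This remains true if one asks only for bounded error. Their theorems are not contradicted. Indeed, Lemma 1(b) below shows that every initialization in the unit ball reaches radius $C(d/n)^{1/4}$ within $C\log(n/d)$ steps.

### 3.3 Conditioning on a Newton trajectory

Write $H_k=H(\theta^k)$, $D_k=D(\theta^k)$ and $\varphi_k=\varphi(\theta^k,\theta^{k+1})$, and set
$$
V_t=\operatorname{span}(\theta^0,\dots,\theta^t),\qquad\Phi_t=\operatorname{span}(\varphi_0,\dots,\varphi_{t-1}).
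$$
The trajectory is *regular up to time $t$* if $H_0,\dots,H_{t-1}$ are invertible and $\dim V_t=t+1$. In that case $\dim\Phi_t=t$ by (2). Let $\gamma_t$ be the standard Gaussian measure on the matrices $Z\in\mathbb R^{n\times d}$ with $P_{\Phi_t}Z=0$ and $ZP_{V_t}=0$.

**Proposition 3.** *Condition on regularity up to time $t$ and on $(\theta^k,X\theta^k)_{k\le t}$.*

*(a) The conditional law $\mu_t$ of $Z=XP_{V_t}^\perp$ is proportional to $\prod_{k<t}|\det H_k|\,\gamma_t(dZ)$.*

*(b) If (3) holds and $t\le\sqrt{n/d}$, then every measurable $E\subset\{\|Z\|\le2\sqrt n\}$ satisfies*
$$
\mu_t(E)\le\exp(d^{0.76})\,\gamma_t(E)^{1/2}.
$$

**Relation to prior work:** For explicit iterations, Gaussian conditioning produces no determinant (Bolthausen, 2014; Bayati and Montanari, 2011). Determinants appear here because each step solves a linear system, as they do in Kac–Rice formulas for critical points (e.g., Maillard et al., 2020). Part (b) uses concentration of regularized log-determinants, a method employed by Ben Arous et al. (2022).

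**Outline of proof of Theorem 2:** Between ejections, the iterates follow a scalar recursion that stays away from the spectral edge for polynomially many round trips. At each entry into the spectrum, we show that $\varphi(\theta^t,y)$ is separated from $\Phi_t$. The reason is that hyperbolic tangents at different scales have different poles. The Newton system thus involves a part of $X$ that the past has not revealed, and a resolvent estimate forces its solution to be long.

## 4 Discussion

We have shown that arrival and settling can occur on exponentially different time scales for an unstable algorithm. Several questions remain.

First, our exponent $c$ is small, so Theorem 2 does not show that Newton's method settles more slowly than EM. Nor does it decide whether the method settles at all. Second, we treat a constant fraction of initial radii rather than almost all of them. Third, repeated ejections are proved only under (3), a restriction that comes from the weak separation bound in Lemma 5. Finally, our results concern the pure Newton update. They do not apply to safeguarded versions, or to a method that stops when the Hessian becomes indefinite.

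## Appendix A. Proofs of main results

### A.1 Notation and descent estimates

Set
$$
\varepsilon=\sqrt{d/n},\qquad\ell=\log(1/\varepsilon),\qquad\delta=\varepsilon\ell^5,\qquad W=\frac{X^\top X/n-I}{2\varepsilon},
$$
and let $x^t=\theta^t/\sqrt{2\varepsilon}$, $s_t=\|x^t\|^2$ and $v_0=\theta^0/\|\theta^0\|$. Throughout, $\varepsilon$ is below a small universal constant. Condition (3), with $C$ large, also forces $d$ to be large.

A step $x\mapsto x'$, with $s=\|x\|^2$, has *defect at most $\alpha$* if
$$
(sI+2xx^\top-W+E)x'=2sx+f,\qquad E=E^\top,\quad\|E\|\le\alpha s,\quad\|f\|\le\alpha s^{3/2}. \tag{4}
$$
The population Newton map acts on radii by
$$
N(r)=\frac{\mathbb E[\zeta h(r\zeta)]}{\mathbb E[\zeta^2\tanh^2(r\zeta)]},\qquad\zeta\sim\mathcal N(0,1).
$$
We have $0<N(r)<r$, because $\mathbb E[\zeta\tanh(r\zeta)]<r$. Near zero, $N(r)=\frac23r(1+O(r^2))$ and $rN'(r)/N(r)=1+O(r^2)$. At infinity, $N(r)=\sqrt{2/\pi}+O(1/r)$.

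**Lemma 1.** *Under the assumptions of Theorem 1, the following hold on an event $\mathcal E$ of probability at least $1-1/(2d)$.*

*(a) $\|W\|\le1+\varepsilon+d^{-1/2}$. For every $y$, at most $n/200$ rows satisfy $|\langle X_i,y\rangle|<\|y\|/1000$.*

*(b) If $\theta^t=rv$ with $\|v\|=1$ and $r^2\ge C\varepsilon$, then $H_t\succ0$ and $\theta^{t+1}=N(r)\big(v+O(\delta+\varepsilon/r^2)\big)$.*

*(c) If $1/4\le s_t\le1/\varepsilon$, the step $x^t\mapsto x^{t+1}$ has defect at most $C(\delta+\varepsilon s_t)$.*

*(d) Let $\nu$ be the spectral measure of $W$ at $v_0$. Its quantile function is uniformly within $C(\sqrt\varepsilon+d^{-1/5})$ of that of the semicircle law on $[-1,1]$. In a fixed compact subset of $(-1,1)$, every interval $I$ of length at least $d^{-1+a}$ has $\nu(I)\asymp|I|$.*

Part (b) controls the *outer phase* of a descent. Let $r_0\in[c,0.8]$ and $r_k=N^k(r_0)$, and let $k_*$ be the first index with $r_{k_*}\le\varepsilon^{1/4}$. The radii decrease geometrically, so the errors in (b) sum to $O(\sqrt\varepsilon)$. Products of the logarithmic derivatives $1+O(r_k^2)$ are bounded. Hence
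$$
\theta^t=r_0\big(v+O(\sqrt\varepsilon)\big)\quad\Longrightarrow\quad\theta^{t+k}=r_k\big(v+O(\sqrt\varepsilon)\big)\quad\text{for all }k\le k_*. \tag{5}
$$
The next lemma controls the rest of a descent. It holds for a self-adjoint $W$ on any real Hilbert space.

**Lemma 2.** *Let $\bar x_0,\dots,\bar x_m$ have defects at most $\alpha_k$, with $\gamma_k:=\|\bar x_k\|^2-1>0$ for $k<m$. Suppose that $x_k\mapsto x_{k+1}$ has defect at most $\alpha_k$ whenever $\|x_k-\bar x_k\|\le\|\bar x_k\|/2$. Put*
$$
\Gamma=2\prod_{k<m}(1+1/\gamma_k),\qquad\alpha=\frac{\|x_0-\bar x_0\|}{\|\bar x_0\|}+\sum_{k<m}\alpha_k .
$$
*If $\alpha+(\|W\|-1)_+\le\Gamma^{-2C}$, then $\|x_k-\bar x_k\|\le\Gamma^C\alpha\|\bar x_k\|$ for $k\le m$, and the matrices in (4) are positive definite for $k<m$.*

**Lemma 3.** *There are a set $\mathcal R_0\subset[c,1/3]$ of measure at least $c$, a time $t_1\asymp\ell$, and a map $\lambda_1:\mathcal R_0\to[0.4,1-c]$, all depending only on $\varepsilon$, with the following properties. The image of Lebesgue measure under $\lambda_1$ has density at most $C$. If $\|\theta^0\|\in\mathcal R_0$, then on $\mathcal E$:*

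- *$H_k\succ0$ and $\|\theta^{k+1}\|\le(1-c)\|\theta^k\|$ for $k<t_1$;*
- *$s_{t_1}=\lambda_1(\|\theta^0\|)+O(\sqrt\varepsilon+d^{-1/5})$;*
- *$x^{t_1}=F(W)v_0+O(\sqrt\varepsilon)$, where $c\le F\le C$ on the spectrum of $W$.*

Along an eigenvector with eigenvalue $\lambda$, the map (1) sends $s$ to $g_\lambda(s)=4s^3/(3s-\lambda)^2$. For $s>\lambda>0$, this function increases in both arguments, and direct calculation gives
$$
g_\lambda(s)\ge\tfrac49s,\qquad0<g_\lambda(s)-\lambda\le\min\{\tfrac49(s-\lambda),\ (s-\lambda)^2/\lambda\}. \tag{6}
$$
Given $s_*\ge10$, let $T_k(\lambda)=g_\lambda^k(s_*)$. Starting from $\lambda_1\in[0.4,1)$, define $\lambda_{j+1}$ to be the first term of $(T_k(\lambda_j))_{k\ge0}$ that is below one.

**Lemma 4.** *There is a universal $M$ with the following property. For every $s_*\ge10$ and $J\ge C$, and with $\kappa=J^{-M}$, all $\lambda_1\in[0.4,1)$ outside a set of measure $1/J$ satisfy*
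$$
\lambda_1\le1-\kappa\qquad\text{and}\qquad|T_k(\lambda_j)-1|\ge\kappa\quad\text{for all }j<J,\ k\ge0. \tag{7}
$$

We apply Lemma 4 with $J=\lceil\varepsilon^{-c_1}\rceil$, for a small universal $c_1$ chosen below. We take $s_*=r_{k_*}^2/(2\varepsilon)$, computed from the outer phase with $r_0=\sqrt{2/\pi}$. Let $\mathcal R$ consist of the radii in $\mathcal R_0$ whose value $\lambda_1$ satisfies (7). Its measure is at least $c-C/J\ge c/2$.

### A.2 Proof of Theorem 1

Work on $\mathcal E$, and write $x=x^{t_1}$, $s=s_{t_1}$ and $x'=x^{t_1+1}$. Lemma 3 gives $1/3\le s\le1-c$, which proves the first inequality.

Let $\eta=\max\{\delta,d^{-1+a}\}$ and $R=(s+i\eta-W)^{-1}$. By Lemma 1(d), the vector $\tilde x=F(W)v_0$ satisfies
$$
\|R\tilde x\|\asymp\eta^{-1/2},\qquad|\tilde x^\top R\tilde x|\le C\log(1/\eta).
$$
Both bounds also hold for $x$, since $\|x-\tilde x\|\le C\ell^{-5/2}\sqrt\eta$.

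Put $B=sI+2xx^\top-W$. The Sherman–Morrison formula gives $(B+i\eta)^{-1}x=Rx/(1+2x^\top Rx)$. Apply $(B+i\eta)^{-1}$ to (4) and use $\|(B+i\eta)^{-1}B\|\le1$ to obtain
$$
\|x'\|\ge\frac{c\,\eta^{-1/2}}{\log(1/\eta)}-\frac{C\delta}{\eta}(1+\|x'\|).
$$
Since $\delta\le\eta$ and $\eta$ is small, $\|x'\|\ge c\eta^{-1/2}/\log d$. Therefore
$$
\|\theta^{t_1+1}\|\ge\frac c{\log d}\min\{\ell^{-5/2},\ \sqrt\varepsilon\,d^{(1-a)/2}\}.
$$
As $\ell\le A\log d$ and $\sqrt{\varepsilon d}=d^{3/4}n^{-1/4}$, the claim follows. ∎

### A.3 Proof of Theorem 2

Assume (3), and use Lemma 1 with $A=2$ and $a=1/4$. Set $\sigma=\exp(-\exp(\ell^{2/3}))$. Both $1/\varepsilon$ and $1/\sigma$ are $d^{o(1)}$.

We say that there is an *ejection at time $t$* if $H_t$ is invertible and
$$
\|P_{V_t}^\perp\theta^{t+1}\|\ge d^{1/50}\big(1+\|P_{V_t}\theta^{t+1}\|\big). \tag{8}
$$
Its *direction* is the unit vector along $P_{V_t}^\perp\theta^{t+1}$. A list of at most $C\ell$ vectors $w_k$ in the unit ball is *separated along* a unit vector $e$ if zero and the numbers $|\langle w_k,e\rangle|$ are pairwise at least $\varepsilon^2$ apart. The key estimate is
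$$
\operatorname{dist}\big(\varphi(\theta^t,y),\Phi_t\big)\ge\sigma^3\sqrt n\,(1+\|y\|)\qquad\text{for all }y\in\mathbb R^d. \tag{9}
$$
The next two lemmas hold on $\mathcal E$, simultaneously for all times up to $1/\varepsilon$, outside an event of probability at most $e^{-\sqrt d}$.

**Lemma 5.** *(a) If $\theta^0,\dots,\theta^t$ are separated along some unit vector, then (9) holds.*

*(b) Suppose that the trajectory is regular up to time $t_0$ and has an ejection at $t_0$ with direction $e$. Then $\varphi_{t_0+1}\notin\Phi_{t_0+1}$. If $t\ge t_0+2$ and $\theta^{t_0+2},\dots,\theta^t$ are separated along $e$, then (9) holds.*

**Lemma 6.** *Suppose that the trajectory is regular up to time $t$.*

*(a) If $H_t$ is invertible and $\varphi_t\notin\Phi_t$, it is regular up to time $t+1$.*

*(b) If (9) holds and $s_t\le1-\sqrt\varepsilon$, there is an ejection at time $t$.*

**Main argument.** We prove by induction on $j\le J$ that the trajectory is regular up to a deterministic time $t_j$, has an ejection at $t_j$, and satisfies
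$$
|\log(s_{t_j}/\lambda_j)|\le j\kappa^{-C}\sqrt\varepsilon. \tag{10}
$$
Choose $c_1$ so small that $J\kappa^{-2C}\sqrt\varepsilon\le\kappa^2$ and $CJ\ell\le1/\varepsilon$. Then (7) and (10) imply $s_{t_j}\le1-\sqrt\varepsilon$, so these assertions prove the theorem.

*Base case.* Lemma 3 gives (10). It also shows that the vectors $\theta^k$ and $\theta^k\pm\theta^l$, for distinct $k,l\le t_1$, have norm at least $c\sqrt\varepsilon$. By a union bound, a random unit vector in their span has, with positive probability, inner product at least $c\sqrt\varepsilon/\ell^3$ in absolute value with each of them. The iterates are separated along such a vector. Lemmas 5(a) and 6 now give regularity and the first ejection.

*Inductive step.* Let $e$ be the direction of the ejection at $t_j$, and let $\hat\lambda=s_{t_j}$. Divide (4) at time $t_j$ by $\|x^{t_j+1}\|$. Since $e\perp x^{t_j}$, inequality (8) yields
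$$
\|(W-\hat\lambda)e\|\le C\delta.
$$
Lemma 1(b) gives $\theta^{t_j+2}=\sqrt{2/\pi}\,(e+O(\sqrt\varepsilon))$. By (5), the rescaled iterate $k_*$ steps later is $\sqrt{s_*}\,(e+O(\sqrt\varepsilon))$.

From that point, compare with $\bar x_k=\sqrt{T_k(\hat\lambda)}\,e$, whose defects are $O(\delta)$. The function $g_\lambda(s)$ is increasing and homogeneous of degree one in $(s,\lambda)$. Hence $\log T_k$ is a $1$-Lipschitz function of $\log\lambda$. By (7) and (10), the sequences $T_k(\hat\lambda)$ and $T_k(\lambda_j)$ cross one at the same index $m\asymp\ell$, with margin at least $\kappa/2$. Set $t_{j+1}=t_j+2+k_*+m$.

By (6) with $\lambda=1$, the gaps satisfy $\gamma_{k+1}\le\min\{\gamma_k/2,\gamma_k^2\}$. Since $\gamma_{m-1}\ge\kappa/2$, we obtain $\Gamma\le\kappa^{-C}$. The defects sum to $O(\sqrt\varepsilon)$. Lemma 2 thus bounds the relative error by $\kappa^{-C}\sqrt\varepsilon\le\kappa^2$, which proves (10) for $j+1$.

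Successive reference radii differ by a relative amount at least $c\kappa$, and all are at least $c\sqrt\varepsilon$. Hence $\theta^{t_j+2},\dots,\theta^{t_{j+1}}$ are separated along $e$. The ejection gives regularity up to $t_j+1$, and the Hessians strictly between $t_j$ and $t_{j+1}$ are positive definite. Lemmas 5(b) and 6(a) extend regularity to $t_{j+1}$, and Lemma 6(b) gives the next ejection. ∎

## Appendix B. Proofs of the descent lemmas

### B.1 Proof of Lemma 1

We use Theorem 2.10 of Bloemendal et al. (2014). In our normalization and range of $n$, it states the following for each fixed $b>0$, with probability at least $1-d^{-2}$ for large $d$. The $j$-th eigenvalue of $W$ is within $d^{b-2/3}\min(j,d+1-j)^{-1/3}$ of the corresponding quantile of the density
$$
\frac2\pi\,\frac{\sqrt{(1-(w-\varepsilon/2)^2)_+}}{1+2\varepsilon w}.
$$
This gives the bound on $\|W\|$.

By rotation invariance, the weights of $\nu$ are normalized independent $\chi^2_1$ variables, independent of the eigenvalues. Concentration of their partial sums gives the interval bounds in (d), and Kolmogorov distance $O(\varepsilon+d^{-1/3})$ from the semicircle law. The semicircle quantile function is $2/3$-Hölder, so (d) follows.

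Two standard bounds hold with probability $1-Ce^{-d}$.

- By the Vapnik–Chervonenkis (VC) inequality, the empirical and Gaussian measures of every intersection of four halfspaces differ by at most $C\varepsilon$. This completes (a).
- Every submatrix of $k$ rows has squared norm at most $C(d+k\log(en/k))$.

The second bound implies that, for each unit $v$, at most $d$ rows have $|\langle X_i,v\rangle|>\ell$.

Let $\theta=rv$ with $r^2\ge\varepsilon/2$, and put $\hat r=\min(r,1)$. For a unit $w$, write $a_i=\langle X_i,w\rangle$ and $b_i=\langle X_i,v\rangle$. Restricted to $|a|,|b|\le\ell$, the functions $a^2\tanh^2(rb)$ and $ah(rb)$ are signed mixtures of indicators of rectangles. The total weights are at most $C\ell^4\hat r^2$ and $C\ell^4\hat r^3$, respectively.

There are at most $2d$ remaining rows. They contribute at most $C\varepsilon^2\ell$ and $C\hat r\varepsilon^2\ell$ to the two averages, where we use $|h(rb)|\le\hat r(1+|b|)$. The Gaussian tails contribute less. Thus, uniformly in $\theta$,
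$$
H(\theta)=-2\varepsilon W+\mathbb E[X_1X_1^\top\tanh^2\langle X_1,\theta\rangle]+O(\delta\hat r^2),
$$
$$
\tfrac1nX^\top h(X\theta)=\mathbb E[\zeta h(r\zeta)]\,v+O(\delta\hat r^3).
$$
The expected matrix has eigenvalue $\mathbb E[\zeta^2\tanh^2(r\zeta)]$ along $v$ and $\mathbb E[\tanh^2(r\zeta)]$ on $v^\perp$. Both are of order $\hat r^2$, while $\mathbb E[\zeta h(r\zeta)]\asymp\hat r^3$. This gives (b). The two expectations also equal $r^2I+2\theta\theta^\top+O(r^4)$ and $2r^2\theta+O(r^5)$, which gives (c). ∎

### B.2 Proof of Lemma 2

We use the identity
$$
Q(x)=\tfrac23x+\tfrac23(sI+2xx^\top-W)^{-1}Wx .
$$
Within the asserted distance of $\bar x_k$, the inverted matrix is at least $\gamma_k/2$. Hence $Q$ has Lipschitz constant at most $\frac23(1+1/\gamma_k)^C$ there. A defect $\alpha_k$ preserves positive definiteness and moves the next point by at most $C\alpha_k(1+1/\gamma_k)^2\|\bar x_k\|$. The Cauchy–Schwarz inequality, applied to $\langle x,Q(x)\rangle$, gives
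$$
\|Q(x)\|\ge\frac{2s}{3s+\|W\|}\|x\|. \tag{11}
$$
The relative errors $u_k=\|x_k-\bar x_k\|/\|\bar x_k\|$ therefore satisfy $u_{k+1}\le(1+1/\gamma_k)^C(u_k+C\alpha_k)$. Induction completes the proof. ∎

### B.3 Proof of Lemma 3

**A limiting curve.** First replace $W$ by the operator $\bar W$ of multiplication by $w$ on $L^2$ of the semicircle law. Define
$$
Q_\xi(y)=3(y^\top y)(y^\top y+2yy^\top-\xi\bar W)^{-1}y,
$$
so that $Q(\xi^{-1/2}y)=(9\xi/4)^{-1/2}Q_\xi(y)$. For complex $(\xi,y)$ near $(0,\mathbf 1)$, this map is analytic and equals $y+O(\xi)$. Hence
$$
y(\xi)=\lim_{k\to\infty}Q_{(4/9)\xi}\circ\cdots\circ Q_{(4/9)^k\xi}(\mathbf 1)=\mathbf 1+O(\xi)
$$
exists and is analytic near zero.

Set $\bar x(\xi)=\xi^{-1/2}y(\xi)$ and $\omega(\xi)=\|\bar x(\xi)\|^{-2}$. The relation $\bar x(9\xi/4)=Q(\bar x(\xi))$ extends this curve analytically along the positive axis as long as $\omega(\xi)<1$.

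Consider one step, with inverse squared norms $\omega,\omega'$ and normalized spectral measures $\mu,\mu'$. Let $A_j=\int(1-\omega w)^{-j}d\mu$. By Sherman–Morrison, $d\mu'\propto(1-\omega w)^{-2}d\mu$ and $\omega'=\omega(1+2A_1)^2/(4A_2)$. Since $(1+2A_1)^2\ge8(2A_1-1)$,
$$
\omega'\ge2\omega\,\frac{2A_1-1}{A_2}=2\omega\Big(1-\omega^2\!\int w^2\,d\mu'\Big)\ge2\omega(1-\omega^2). \tag{12}
$$
In particular, $\omega'\ge10\omega/9$ when $\omega\le2/3$. So there is a first point $\xi_0$ with $\omega(\xi_0)=2/3$.

**The curve enters the spectrum.** We claim that $\omega(9\xi_0/4)>1$. Put $\omega_j=\omega((4/9)^j\xi_0)$ and
$$
f(w)=\prod_{j\ge0}(1-\omega_jw)^{-2}=\sum_{j\ge0}a_jw^j,\qquad a_j\ge0.
$$
By (12), it suffices to prove $\sum_ja_jb_j>0$, where $b_j$ is the semicircle integral of $w^j(9/16-w^2)$.

The last inequality in (12) gives $\omega_1\le0.4$, $\omega_2\le0.21$ and $\omega_3\le0.107$, and then $\omega_{j+1}\le0.506\,\omega_j$ for $j\ge3$. Thus $\prod_j(1-\omega_j)\ge\frac13(0.6)(0.79)(0.783)$, so $f(1)\le65.4$. Also $f(-1)\le0.36$. The even coefficients therefore sum to at most $33$, with $a_0=1$ and $a_2\ge4/3$.

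For odd $j$ we have $b_j=0$. The even semicircle moments satisfy $m_{j+2}/m_j=(j+1)/(j+4)$. This gives $1024\,(b_0,b_2,b_4,b_6)=(320,16,-8,-11)$ and shows that $|b_j|$ decreases over even $j\ge6$. Consequently,
$$
1024\sum_ja_jb_j\ge320+16a_2-11(32-a_2)\ge4,
$$
which proves the claim.

By analyticity, there is a nondegenerate compact interval $I\subset(\xi_0/2,\xi_0)$ on which $1/\omega(9\xi/4)$ is below one and has nonzero derivative. By (11), this function is at least $0.4$ there.

**Comparison with the sample iterates.** For small $r$, the limit $\mathcal K(r)=\lim_k(3/2)^kN^k(r)$ exists. It satisfies $r\mathcal K'(r)/\mathcal K(r)=1+O(r^2)$ and $r_k=(2/3)^k\mathcal K(r_0)(1+O(r_k^2))$. Set $\xi^{(k)}=2\varepsilon(9/4)^k/\mathcal K(r_0)^2$.

Fix a small universal $\bar r$. There is a time $t_1\asymp\ell$ such that $\xi^{(t_1-1)}$ covers $I$ as $r_0$ ranges over $[\bar r/4,\bar r]$. Let $\mathcal R_0$ be the preimage of $I$, and let $\lambda_1=1/\omega(\xi^{(t_1)})$. The measure and density assertions follow.

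By (5), $x^{k_*}=(\xi^{(k_*)})^{-1/2}(v_0+O(\sqrt\varepsilon))$. Let $\tilde x_k$, for $k\ge k_*$, be the exact orbit of (1) started at $(\xi^{(k_*)})^{-1/2}v_0$. Represent $(W,v_0)$ and $(\bar W,\mathbf 1)$ by multiplication by their quantile functions on $L^2[0,1]$. By Lemma 1(d), $\tilde x_k$ then has total defect $O(\sqrt\varepsilon+d^{-1/5})$ with respect to $\bar W$.

Here $\Gamma\le C$. Lemma 2 compares $\tilde x_k$ with $\bar x(\xi^{(k)})$ to relative accuracy $O(\sqrt\varepsilon+d^{-1/5})$. Applied again, it compares $x^k$ with $\tilde x_k$ to relative accuracy $O(\sqrt\varepsilon)$. This proves the first two assertions.

Finally, $\tilde x_{t_1}$ has norm of order one and is a positive multiple of $\prod_{k_*\le k<t_1}(1-W/\|\tilde x_k\|^2)^{-1}v_0$. The squared norms in this product exceed $1.4$ and decrease geometrically. This proves the third assertion. ∎

### B.4 Proof of Lemma 4

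Let $p_k=1-\lambda/T_k(\lambda)$, so that $p_{k+1}=p_k^2(3+p_k)/4$. Let $k_0$ be the last index with $(4/9)^{k_0}s_*\ge2$. By (6), $2\le T_{k_0}\le\lambda+4.5$. Therefore, uniformly over $\lambda\in[0.4,1]$,
$$
e^{-C2^i}\le p_{k_0+i}\le e^{-c2^i}. \tag{13}
$$
We call $i$ the *level* of the index $k_0+i$.

Suppose that $\lambda_1\le1-\kappa$ violates (7), and take the first violation. Then a composition of at most $J$ maps $T_{k_0+i}$, with $i\ge1$, sends $\lambda_1$ to within $\kappa$ of one. We count the possible compositions and bound their derivatives.

**Counting.** Before the violation, $\lambda_j\le1-\kappa$. By (13), every level used is at most $\log_2(CM\log J)$. Since $\lambda_j$ increases, the levels are nondecreasing, except possibly for the last one. Each use of level $i$ raises $\lambda$ by at least $0.4e^{-C2^i}$, so this level is used at most $\min\{J,3e^{C2^i}\}$ times.

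Levels with $2^i\le\log J$ thus contribute at most $J^C$ choices altogether. There are at most $C+\log_2M$ other levels, each contributing at most $J+1$ choices. The number of compositions is at most $J^{C+C\log M}$.

**Derivatives.** By homogeneity and the chain rule,
$$
\frac{d\log T_k}{d\log\lambda}=1-q_k,\qquad q_k=\prod_{l<k}\frac{3p_l}{2+p_l}.
$$
For $k>k_0$ we have $q_k\le1-c$. Moreover $q_{k+1}/p_{k+1}\le2q_k/p_k$, so (13) gives $q_k\le Cp_k\log(1/p_k)$.

Along our composition, the values $p_k\le\log(T_k/\lambda)$ sum to at most two. By concavity, the values $p_k\log(1/p_k)$ sum to at most $C\log J$. The composition is increasing, and its derivative at $\lambda_1$ is therefore at least $J^{-C}$.

By a change of variables, each composition accounts for a set of measure at most $2\kappa J^C$. The exceptional measure is at most $\kappa+J^{C+C\log M-M}$, which is below $1/J$ for large $M$. ∎

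## Appendix C. Proofs of the ejection estimates

Except in Section C.1, we assume (3) and $t\le1/\varepsilon$.

### C.1 Proof of Proposition 3(a)

Treat $\Theta=(\theta^1,\dots,\theta^t)$ and $X$ as independent variables. Let $\mathcal G(\Theta,X)$ have components $X^\top\varphi_k/n-\theta^{k+1}$ for $k<t$. The derivative $\partial_\Theta\mathcal G$ is block triangular with diagonal blocks $-H_k$. Its absolute determinant is $\Delta=\prod_{k<t}|\det H_k|$.

On the graph of regular trajectories, $\mathcal G$ is therefore a submersion. Consider the coarea measure $\delta_0(\mathcal G)\,d\Theta\,dX$, that is, surface measure on $\{\mathcal G=0\}$ divided by the normal Jacobian. When the graph is parametrized by $X$, this measure equals $dX/\Delta$.

Now choose, locally and smoothly in $\Theta$, an orthogonal matrix $O$ whose first $t+1$ columns span $V_t$. Write $XO=(Y,Z')$. This change of variables preserves Lebesgue measure. After rotation by $O$, the equations $\mathcal G=0$ split into two groups. The first involves only $(\Theta,Y)$, and it is a submersion because $\mathcal G$ is. The second consists of the equations $Z'^\top\varphi_k=0$, which are linear in $Z'$ and of full rank.

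Integrating in stages expresses the coarea measure as a measure in $(\Theta,Y)$ times Lebesgue measure on this space of matrices $Z'$. To recover the law of $X$, multiply by $\Delta\exp(-\|Y\|_F^2/2-\|Z'\|_F^2/2)$. Conditioning on $(\Theta,Y)$ proves the claim. ∎

### C.2 A resolvent estimate

Under $\gamma_t$, identify $Z$ with an $(n-t)\times p$ standard Gaussian matrix, where $p=d-t-1$. For a fixed matrix $0\preceq A\preceq I$ and $z=1+i\eta$, set
$$
S=Z^\top AZ/n,\qquad R=(S-z)^{-1},\qquad K=ZRZ^\top/n,\qquad g=\mathbb E\operatorname{tr}R/n.
$$
The following is a version of the Marchenko–Pastur equation, with the uniformity that we need.

**Lemma 7.** *For $d^{-1/4}\le\eta\le1$, we have $|g|\le\varepsilon^{1/4}$ and $\|\mathbb EK-g(I+gA)^{-1}\|\le Cd^{-1/4}$. If also $\eta\le\varepsilon^2$ and $\operatorname{tr}A/n\ge1-2\varepsilon+\varepsilon^{3/2}$, then $\operatorname{Im}g\ge\varepsilon^{10}$.*

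*Proof.* Gaussian integration by parts gives
$$
\mathbb EK=gI-\mathbb E[(\operatorname{tr}R/n)AK]-\mathbb E[AZR^2Z^\top]/n^2.
$$
The Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}R/n)\le C/(n^2\eta^4)$. Hence $(I+gA)\mathbb EK=gI+O(1/(n\eta^3))$. Since $\operatorname{tr}(AK)=p+z\operatorname{tr}R$, whenever $|g|\le1/2$ we have
$$
g\Big(\tfrac1n\operatorname{tr}\big[A(I+gA)^{-1}\big]-z\Big)=\varepsilon^2+O(d^{-1/4}). \tag{14}
$$

Let $\bar a=\operatorname{tr}A/n$, and note that $\operatorname{tr}A^2/n\ge\bar a^2$. If $\bar a\le1-10\sqrt\varepsilon$, equation (14) excludes $|g|=\sqrt\varepsilon$. Otherwise the bracket equals $-g-i\eta+O(\sqrt\varepsilon+|g|^2)$. Since $\operatorname{Im}g\ge0$, this excludes $|g|=\varepsilon^{1/4}$. At $\eta=1$ we have $|g|\le\varepsilon^2$, so continuity in $\eta$ proves the first two assertions.

For the last assertion, (14) gives $|g|\ge c\varepsilon^2$. If $\operatorname{Im}g<\varepsilon^{10}$, then $u=\operatorname{Re}g$ satisfies
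$$
\tfrac1n\operatorname{tr}\big[A(I+uA)^{-1}\big]-\varepsilon^2/u=1+O(\varepsilon^2).
$$
For $u>0$, the left side is at most $1-u/2-\varepsilon^2/u\le1-\varepsilon$. For $u<0$, it is at least
$$
\bar a+|u|\bar a^2+\varepsilon^2/|u|\ge\bar a(1+2\varepsilon)\ge1+\varepsilon^{3/2}-4\varepsilon^2 .
$$
Both cases are impossible. ∎

### C.3 Proof of Proposition 3(b)

Take $\eta=d^{-1/4}$. Fix $k<t$, and let $A$ be the compression of $D_k$ to $\Phi_t^\perp$. With $Y$ as in Section C.1, let $M=I-Y^\top D_kY/n$ and $B=Z^\top D_kY/n$. Then $\det H_k=f_k(1)$, where
$$
f_k(z)=\det\begin{pmatrix}M&-B^\top\\-B&z-S\end{pmatrix}. \tag{15}
$$
We prove $\int_E\Delta\,d\gamma_t\le\exp(d^{0.76})\gamma_t(E)^{1/2}\int\Delta\,d\gamma_t$ for arbitrary fixed symmetric matrices $M$. By continuity, we may assume that they are invertible. All probabilities in this proof refer to $\gamma_t$.

**Removing the regularization.** We have $f_k(z)=\det M\prod_j(z-\mu_j)$, where $\mu_j$ are the eigenvalues of $S+BM^{-1}B^\top$. Thus $|f_k(1)|\le|f_k(1+i\eta)|$.

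Each $\mu_j$ is homogeneous of degree two in $Z$. The variable $\log\|Z\|_F^2$ is independent of $Z/\|Z\|_F$ and has density at most $Cn$. Hence, with probability $1-o(1)$, all $j$ and $k$ satisfy $|1-\mu_j|\ge d^{-4}$. On this event, interlacing gives
$$
\log\frac{|f_k(1+i\eta)|}{|f_k(1)|}\le C\log d\sum_j\frac{\eta^2}{(1-\mu_j)^2+\eta^2}\le C\log d\,\big(\eta\operatorname{Im}\operatorname{tr}R+2t+2\big).
$$
By Lemma 7 and Markov's inequality, the sum over $k$ is at most $d^{3/4+o(1)}$ with probability $0.9$.

**The finite-rank factor.** Write $B=Z^\top UL/\sqrt n$, where $L$ is fixed and $U$ has at most $t+1$ fixed orthonormal columns. Put $\Lambda=LM^{-1}L^\top$ and $K_U=U^\top KU$. At $z=1+i\eta$,
$$
f_k(z)=\det M\,\det(z-S)\,\det(I+K_U\Lambda).
$$
On $\{\|Z\|\le2\sqrt n\}$, we have $\|K_U\|\le d$. With probability $1-e^{-cd}$, we also have $\operatorname{Im}K_U\succeq c\eta\varepsilon^2I\succeq I/d$.

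Let $\Lambda_0=(I+\Lambda^2)^{-1/2}$ and $\Lambda_1=\Lambda\Lambda_0$. The bound on $\|K_U\|$ gives $\|\Lambda_0+K_U\Lambda_1\|\le2d$. If $v=(\Lambda_0+K_U\Lambda_1)w$, taking the imaginary part of $(\Lambda_1w)^*v$ gives $\|\Lambda_1w\|\le d\|v\|$, and hence $\|w\|\le Cd^2\|v\|$. Therefore
$$
d^{-Ct}\le\frac{|\det(I+K_U\Lambda)|}{\det(I+\Lambda^2)^{1/2}}\le d^{Ct},
$$
where the upper bound requires only $\|Z\|\le2\sqrt n$.

**Concentration.** The sum over $k$ of $\log|\det(z-S)|$ is $(Ct/\eta)$-Lipschitz in Frobenius norm on the convex set $\{\|Z\|\le2\sqrt n\}$. Extend it to a function $\Sigma$ with the same Lipschitz constant everywhere. The preceding steps give a constant $\Delta_0>0$ such that:

- $\Delta\le\Delta_0d^{Ct^2}e^\Sigma$ on this convex set;
- $\Delta\ge\Delta_0\exp(\Sigma-d^{3/4+o(1)})$ with probability at least $0.8$.

Gaussian concentration gives $\mathbb Ee^{2\Sigma}\le\exp(2\mathbb E\Sigma+Ct^2/\eta^2)$. It also gives $\Sigma\ge\mathbb E\Sigma-Ct/\eta$ with probability $0.9$. The claim follows from the Cauchy–Schwarz inequality. ∎

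### C.4 Proof of Lemma 6

Condition as in Proposition 3. Let $\Psi$ be the span of $P_{\Phi_t}^\perp\varphi(\theta^t,y)$ over $y\in V_t$. This is a fixed space of dimension at most $t+2$. The map $Z^\top$ is almost surely injective on $\Psi$ under $\gamma_t$, and hence under $\mu_t$.

**Part (a).** If $\theta^{t+1}\in V_t$, then (2) gives $Z^\top\varphi_t=0$. Injectivity forces $\varphi_t\in\Phi_t$.

**Part (b): invertibility.** Letting $\|y\|\to\infty$ in (9) shows that $D_tXw\notin\Phi_t$ for nonzero $w\in V_t$. Thus the block $B$ in (15), with $k=t$, is injective. For nonreal $z$, a null vector of that block matrix has zero second component, as one sees from the imaginary part of the quadratic form. It is then zero altogether. Hence $f_t$ is a nonzero polynomial.

Replacing $Z$ by $\rho Z$ changes $\det H_t$ to $\rho^{2p}f_t(\rho^{-2})$. Conditioning on $Z/\|Z\|_F$ shows that $H_t$ is almost surely invertible.

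**Part (b): length of the step.** Take $\eta=d^{-1/20}$, and let $A$ be the compression of $D_t$ to $\Phi_t^\perp$. On $\mathcal E$,
$$
\operatorname{tr}A/n\ge1-\|X\theta^t\|^2/n-t/n\ge1-2\varepsilon+\varepsilon^{3/2}.
$$
This inequality concerns only the conditioned variables. Lemma 7 gives $\mathbb E\operatorname{Im}K\succeq\frac12\varepsilon^{10}I$ under $\gamma_t$.

For a unit $\psi$, the form $\psi^\top K\psi$ is $C/(\sqrt n\,\eta^2)$-Lipschitz on $\{\|Z\|\le2\sqrt n\}$, a set whose complement has probability at most $e^{-cn}$. Gaussian concentration and a net of the unit sphere of $\Psi$ give
$$
\psi^\top(\operatorname{Im}K)\psi\ge\tfrac14\varepsilon^{10}\|\psi\|^2\qquad\text{for all }\psi\in\Psi,
$$
except with $\gamma_t$-probability $\exp(-d^{4/5-o(1)})$. By Proposition 3(b), the actual probability of failure on $\mathcal E$ is at most $\exp(-d^{3/4})$.

Decompose $\theta^{t+1}=y+y^\perp$ with $y\in V_t$, and let $\psi=P_{\Phi_t}^\perp\varphi(\theta^t,y)$. Projecting (2) onto $V_t^\perp$ gives $(I-S)y^\perp=Z^\top\psi/n$. Consequently,
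$$
\|y^\perp\|^2\ge\frac{\|RZ^\top\psi\|^2}{n^2}=\frac{\psi^\top(\operatorname{Im}K)\psi}{n\eta}\ge\tfrac14\varepsilon^{10}\sigma^6d^{1/20}(1+\|y\|)^2 .
$$
This implies (8). ∎

### C.5 Independence of hyperbolic tangents at different scales

**Lemma 8.** *Let $m\le C\ell$. Let $1\ge\rho_1>\dots>\rho_m\ge\varepsilon^2$ have gaps at least $\varepsilon^2$, and let $\beta_k\in[-\ell,\ell]$. For real coefficients, define*
$$
F(\tau)=A_0+B_0\tau+C_0\operatorname{sign}\tau+\sum_{k=1}^mF_k(\tau),
$$
$$
F_k(\tau)=(A_k+B_k\tau)\operatorname{sech}^2(\rho_k\tau+\beta_k)+C_k\tanh(\rho_k\tau+\beta_k).
$$
*Put $w_k=|A_k|+|B_k|+|C_k|$. Then $|F|\ge\sigma\max_{k\ge0}w_k$ on a subset of $\{1\le|\tau|\le2\}$ of measure at least $1/2$.*

*Proof.* Normalize so that $\max_kw_k=1$, and suppose the claim fails. Then $|F|<\sigma$ on at least half of each of $[1,2]$ and $[-2,-1]$.

Set $L=e^{\sqrt\ell}$ and $\sigma_b=\sigma^{\ell^{-2b}}$, for integers $0\le b\le2\sqrt\ell+1$. Throughout this range,
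$$
\log(1/\sigma_b)\ge\exp(\ell^{2/3}/2)\gg L\ell^5 .
$$
We show by induction that $w_k\le\sigma_b$ whenever $\rho_k>L^{-b}$. For $b=0$ this is vacuous.

*Continuation to a disk.* Delete the terms with $\rho_k>L^{-b}$ and replace the sign by one, obtaining a meromorphic function $\tilde F$. Multiply it by $\cosh^2(\rho_k\tau+\beta_k)$ for each remaining $k$, obtaining an entire function $P$.

Let $r=2\ell L^{b+1}$ and $M=\exp(L\ell^3)$, and let $C'$ be a large constant. We have $|P|\le M$ on $|\tau|\le C'r$, and $|P|\le M\sigma_b$ on half of $[1,2]$.

By the Remez inequality, a polynomial of degree $j$ bounded by one on half of $[1,2]$ is bounded by $(Cr)^j$ on $|\tau|\le r$. Applying this to the Taylor polynomial of $P$ gives
$$
\sup_{|\tau|\le r}|P|\le M\big((Cr)^j\sigma_b+4\cdot2^{-j}\big).
$$
Since $\log r\le C\ell$, choosing $j$ to be a small multiple of $\log(1/\sigma_b)/\ell$ bounds the right side by $\sigma_b^{c/\ell}$.

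*Reading coefficients from poles.* Consider the indices with $L^{-b-1}<\rho_k\le L^{-b}$, in increasing order of $k$. The pole $\tau_k=(i\pi/2-\beta_k)/\rho_k$ satisfies $|\tau_k|\le r-1$. It is at distance at least $\varepsilon^2$ from every pole of $F_l$ with $l>k$.

Choose a circle around $\tau_k$, of radius in $[\varepsilon^2/4,\varepsilon^2/2]$, at distance at least $\varepsilon^3$ from all poles. This is possible because each $F_l$ has at most one pole nearby. On this circle, $|\tilde F|\le\varepsilon^{-Cm}\sigma_b^{c/\ell}$ and $|F_l|\le\varepsilon^{-C}w_l$. The principal part of $F_k$ at $\tau_k$ is
$$
-\frac{A_k+B_k\tau_k}{\rho_k^2(\tau-\tau_k)^2}+\frac{C_k/\rho_k-B_k/\rho_k^2}{\tau-\tau_k}.
$$
The coefficients are real and $\operatorname{Im}\tau_k\ge1$, so this principal part controls $w_k$ up to a factor $\varepsilon^{-C}$. Integrating $\tilde F$ and $(\tau-\tau_k)\tilde F$ around the circle yields
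$$
w_k\le\varepsilon^{-Cm}\sigma_b^{c/\ell}+\varepsilon^{-C}\sum_{l<k:\ \rho_l\le L^{-b}}w_l .
$$
Solving this recursion gives $w_k\le\varepsilon^{-Cm}\sigma_b^{c/\ell}\le\sigma_{b+1}$, which completes the induction.

It follows that $w_k\le\varepsilon$ for all $k\ge1$. Thus $A_0+B_0\tau+C_0\operatorname{sign}\tau=O(m\varepsilon)$ on half of each of the two intervals. This forces $w_0=O(m\varepsilon)$, contradicting the normalization. ∎

### C.6 Proof of Lemma 5

We prove (b). For (a), use the same argument without conditioning, with $G=X$, $\mathcal U=\{0\}$ and $b=c_0=0$ below.

Condition at time $t_0$, abbreviate $V=V_{t_0}$ and $\Phi=\Phi_{t_0}$, and first work under $\gamma_{t_0}$. Write $Z=G-P_\Phi G$, where the rows of $G$ are independent standard Gaussian vectors in $V^\perp$. With probability $1-e^{-cd}$, we have $\|P_\Phi G\|\le3\sqrt d$. Define the fixed space
$$
\mathcal U=XV+\Phi+D_{t_0}(XV+\Phi)+\operatorname{span}\{h(X\theta^{t_0})\},\qquad\dim\mathcal U\le d .
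$$

**A uniform bound.** Consider all vectors of the form
$$
f=\psi+bD_{t_0}Ge+c_0\operatorname{sign}(Ge)+\sum_{k=1}^m\big[a_k\operatorname{sech}^2u_k+c_k\tanh u_k\big], \tag{16}
$$
where products are coordinatewise and:

- $e\in V^\perp$ is a unit vector, and $w_1,\dots,w_m\in V^\perp$ are separated along it;
- $u_k=Gw_k+\beta_k$, with $\beta_k\in\mathcal U$ and $\|\beta_k\|\le4\sqrt n$;
- $a_k=Gw_k'+\beta_k'$, with $w_k'\in V^\perp$ and $\beta_k'\in\mathcal U$;
- $\psi\in\mathcal U$, and the scalars are arbitrary.

Put $N_i^2=c_0^2+\sum_k(c_k^2+a_{k,i}^2)$. We claim that, with probability $1-e^{-cn}$, every such $f$ has at least $n/50$ coordinates with
$$
|(Ge)_i|\ge1\qquad\text{and}\qquad|f_i|\ge\sigma^2N_i. \tag{17}
$$

The functions $\tanh$ and $\operatorname{sech}^2$ are bounded and analytic in a strip. They can therefore be approximated within $\sigma^3$ on $[-\ell-2,\ell+2]$ by polynomials of degree $C\ell\log(1/\sigma)\le1/\varepsilon$. Let $\tilde f$ be the resulting version of (16). Call row $i$ *good* if
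$$
1\le|(Ge)_i|\le2,\qquad\max_k|u_{k,i}|\le\ell+2,\qquad\tilde f_i^2\ge4\sigma^4N_i^2.
$$
Every good row satisfies (17).

Fix the parameters. At least $99\%$ of the rows have $\max_k|\beta_{k,i}|\le40\sqrt m$. Write such a row of $G$ as $\tau e+g^\perp$. With probability at least $0.99$, we have $\max_k|\langle g^\perp,w_k\rangle|\le10\sqrt m$. Since $50\sqrt m\le\ell$, Lemma 8 then applies to $f_i$ as a function of $\tau$, after adjusting signs and reordering. The Gaussian density exceeds $0.053$ on $[-2,2]$, so the expected number of good rows is at least $n/40$.

Goodness is determined by $O(\ell)$ polynomial inequalities, of degree $O(1/\varepsilon)$, in $O(\ell d)$ parameters. Warren's (1968) bound states that $q$ polynomials of degree $j$ in $p\le q$ variables have at most $(Cjq/p)^p$ sign patterns. On $2n$ rows there are thus at most $\exp(C\ell^2d)$ patterns of good rows. The symmetrization argument of Vapnik and Chervonenkis (1971) requires only independence of the rows. It bounds the probability of a deviation larger than $n/200$, for any parameter value, by $4\exp(C\ell^2d-cn)$. This proves the claim.

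Consequently, outside a set of $\gamma_{t_0}$-measure $e^{-cd}$, the matrix $Z$ has a completion $G$ with all the stated properties. Proposition 3(b) transfers this conclusion to the actual data.

**Application to the iterates.** For every $\theta$,
$$
X\theta=GP_V^\perp\theta+\big(XP_V\theta-P_\Phi GP_V^\perp\theta\big).
$$
The bracket belongs to $\mathcal U$ and has norm at most $4\sqrt n\|\theta\|$. In particular, $\varphi_{t_0}\in\mathcal U+\mathbb R\,D_{t_0}Ge$.

By (8), $X\theta^{t_0+1}=r(Ge+\beta)$ with $r\ge d^{1/50}$ and $\|\beta\|\le4\sqrt d$. Discard the at most $64d$ rows with $|\beta_i|>1/2$. Lemma 1(b) gives $\|\theta^{t_0+2}\|\le1$. Hence, on every remaining row with $|(Ge)_i|\ge1$,
$$
|(\varphi_{t_0+1})_i-\operatorname{sign}(Ge)_i|\le1/d\le\sigma^2/2 .
$$

It follows that any vector in $\varphi(\theta^t,y)+\Phi_t$ agrees on these rows, up to $\sigma^2|c_0|/2$, with a vector (16) whose last term has $c_m=1$ and $a_m=X(y-\theta^t)$. By (17) and Lemma 1(a), at least $n/100$ of its coordinates have magnitude at least $c\sigma^2(1+\|y\|)$. This proves (9). The case $m=0$, $c_0=1$ shows that $\varphi_{t_0+1}\notin\Phi_{t_0+1}$. A union bound over the times completes the proof. ∎
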